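\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sgap}{\overline{\mathrm{gap}}}
\newcommand{\wid}{\mathrm{wid}}
\newcommand{\EG}{\mathrm{EG}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\title{\textsf{\textbf{A Cubic Law for First-Order Methods in\\ Random Two-Player Zero-Sum Games}}}
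\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how fast first-order methods can solve a random zero-sum game. Let the payoff matrix be an $n\times m$ Gaussian matrix with $n\asymp m$, and let $N=n+m$. For all $Q$ up to order $N/\log N$, the smallest duality gap attainable with $Q$ matrix-vector products is $\widetilde\Theta(N^{-1/2}Q^{-3})$, and the smallest relative distance to the equilibrium is $\widetilde\Theta(1/Q)$. The optimal worst-case rate for the gap is $Q^{-3/2}$. The upper bound is attained by restarted extragradient with a regularizer that acts only on rarely played actions. The lower bound holds for every randomized adaptive algorithm, with high probability. In particular, a gap of $N^{-7/2}$ requires as many products as reading the whole matrix, up to a logarithmic factor.
\end{abstract}

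\section{Introduction to Random Bilinear Saddle Point Problems}
A Nash equilibrium of the two-player zero-sum game with payoff matrix $A\in\R^{n\times m}$ is a solution of
\begin{equation}
\min_{x\in\Delta^n}\max_{y\in\Delta^m}x^\top Ay .
\end{equation}
Large instances are usually solved by first-order methods (FOMs), which access $A$ only through the products $Ay$ and $A^\top x$. After $Q$ products, extragradient and Mirror Prox~\cite{Kor,Nem} have duality gap $O(1/Q)$. The worst case is now understood. For bounded payoffs, Karmarkar, O'Carroll and Sidford~\cite{KOS} reach gap $\epsilon$ with $\widetilde O(\epsilon^{-2/3})$ products, and this is optimal for deterministic~\cite{KS} and randomized~\cite{WF} algorithms.

These bounds do not describe what is seen on random matrices, a standard benchmark. Yang, Gao, Lin and Kroer~\cite{YGLK} recently proposed a hybrid solver that starts with Predictive Regret Matching$^+$ (PRM$^+$)~\cite{FKS} and switches to a semi-smooth Newton method near the equilibrium. Random games are the instances on which their first-order phase stalls. On $400\times800$ Gaussian games, PRM$^+$ with quadratic averaging takes $0.036$, $0.37$ and $4.9$ seconds to reach gaps $10^{-4}$, $10^{-6}$ and $10^{-8}$. This suggests a rate near $Q^{-2}$, which is faster than the worst case but too slow for high precision. The case for switching rests on a question that experiments cannot settle. How much of this slowdown is forced on every FOM, and what does a warm start of given quality have to cost?

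Little is known about this. Anagnostides and Sandholm~\cite{AS} prove that several FOMs need $\mathrm{poly}(n,m)\log(1/\epsilon)$ iterations on Gaussian-perturbed games. Xiong~\cite{Xio} shows that restarted PDHG identifies the optimal basis of a Gaussian linear program with a planted solution in $\widetilde O(n^{2.5})$ iterations. Neither bound improves on the $\min(n,m)$ products that reveal all of $A$. Optimal average-case methods are known for unconstrained bilinear games~\cite{DPS}, and for certain estimation problems when the number of iterations stays fixed as the dimension grows~\cite{CMW}. Recent work on random games~\cite{CM,Zho} describes the value and the equilibrium, but not the cost of finding them. We answer the question for Gaussian games. With $N=n+m$, our main results are as follows.

\textbf{A First-Order Method with a Cubic Rate.} We give each player a small bonus for actions played with probability below a threshold, and run restarted extragradient while halving the threshold. The method stores $O(N)$ numbers and reaches gap $\epsilon$ with $O((\epsilon\sqrt N)^{-1/3}\log^2N)$ products, down to $\epsilon\approx N^{-7/2}$. Restarting under an error bound is a known device~\cite{GPS,AHLL}, as is smoothing a complementarity condition near its corner~\cite{ChM}. What is new is a sharp estimate of the conditioning that this smoothing creates in a random game.

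\textbf{A Matching Lower Bound.} Every algorithm that uses $Q\le cN/\log N$ products has gap $\Omega(N^{-1/2}Q^{-3})$ with high probability. The proof reduces the game to a nearly square Gaussian linear system, and shows that $Q$ products cannot rule out a hidden cokernel of dimension of order $N/Q$. This step builds on the Wishart conditioning of~\cite{BHSW} and the planted-model comparisons of~\cite{SAR}; see~\cite{DEM} for recent lower bounds on linear systems.

\textbf{The Cost of a Warm Start.} Getting within relative distance $\varrho$ of the equilibrium takes $\widetilde\Theta(\min\{1/\varrho,N\})$ products. We also prove a cubic error bound that converts a switching threshold on the gap into a distance.

\section{Preliminaries and Technical Background}
We define the model and collect the known results that we use. The norm $\|\cdot\|$ is Euclidean or spectral, $P_U$ is the orthogonal projection onto $U$, and vectors indexed by a subset are extended by zero.

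\subsection{Random Two-Player Zero-Sum Games}
Throughout, $A$ has independent standard normal entries and $1/\kappa\le n/m\le\kappa$. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $\kappa$. Unnumbered constants may change from line to line. We assume $N\ge C$, and a tilde hides powers of $\log N$. For $\hat z=(\hat x,\hat y)\in\cS=\Delta^n\times\Delta^m$, let
\[
\gap(\hat z)=\max_j(A^\top\hat x)_j-\min_i(A\hat y)_i .
\]
The equilibrium $\hat z^*$ is almost surely unique~\cite[Proposition 2.1]{CM}.

\begin{definition}
A \emph{query} is a pair $(x,y)\in\R^n\times\R^m$, and its answer is $(Ay,A^\top x)$. A \emph{$Q$-query algorithm} makes at most $Q$ queries and outputs a point of $\cS$. Its queries and output are arbitrary measurable functions of the earlier answers and of a random seed independent of $A$.
\end{definition}

It is convenient to rescale so that probabilities and payoffs have order one. Put $M=A/\sqrt N$, $\cZ=N\cS$ and $F(z)=(My,-M^\top x)$. For $z=(x,y)\in\cZ$ define
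\begin{equation}\label{eq:sgap}
\sgap(z)=\max_j(M^\top x)_j-\min_i(My)_i=\frac1N\max_{z'\in\cZ}\langle F(z'),z\rangle=\sqrt N\,\gap(z/N).
\end{equation}

\subsection{The Extragradient Method}
Let $\Phi$ be convex with $1$-Lipschitz gradient, and let $\Pi_\cZ$ be the projection onto $\cZ$. Starting from $z_0\in\cZ$, set
\[
\tilde z_k=\Pi_\cZ\big(z_k-\tfrac13(F+\nabla\Phi)(z_k)\big),\qquad z_{k+1}=\Pi_\cZ\big(z_k-\tfrac13(F+\nabla\Phi)(\tilde z_k)\big).
\]
We write $\EG(z_0,\Phi,J)$ for the average of $\tilde z_0,\dots,\tilde z_{J-1}$. It costs $2J$ queries. The standard guarantee~\cite{Nem} reads as follows.

\begin{lemma}\label{lem:eg}
If $\|M\|\le2$ and $\bar z=\EG(z_0,\Phi,J)$, then for all $z'\in\cZ$,
\[
\langle F(z'),\bar z\rangle+\Phi(\bar z)-\Phi(z')\le\frac{3}{2J}\|z_0-z'\|^2 .
\]
\end{lemma}

\subsection{Gaussian Matrices}
The width of a compact set $U$ is $\wid(U)=\E\max_{\xi\in U}\langle\gamma,\xi\rangle$, where $\gamma$ is a standard Gaussian vector. The width of a closed cone, not necessarily convex, is that of its intersection with the unit ball. Recall that $\|M\|\le2$ with probability at least $1-e^{-cN}$.

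\begin{lemma}\label{lem:gauss}
Let $G$ denote a standard Gaussian matrix of the appropriate size.
\begin{itemize}
\item[(i)] \textnormal{(Chevet--Gordon~\cite{Gor85}, with Gaussian concentration.)} Let $U$ be a compact set of unit vectors and $V$ a compact subset of the centered ball of radius $R$. With probability at least $1-2e^{-t^2/2}$, every $\xi\in U$ satisfies $|\max_{\omega\in V}\omega^\top G\xi-\wid(V)|\le R(\wid(U)+t)$.
\item[(ii)] \textnormal{(\cite{Gor88}; a special case of (i).)} A uniformly random subspace of codimension $K$ contains a nonzero point of a given closed cone of width at most $\sqrt K/4$ with probability at most $2e^{-K/32}$.
\item[(iii)] \textnormal{(\cite{PV}.)} For $1\le k\le N$, the cone $\{r\in\R^N:\|r\|_1\le\sqrt k\|r\|\}$ has width at most $C\sqrt{k\log(eN/k)}$.
\item[(iv)] \textnormal{(\cite[Proposition 10.4]{HMT}.)} If $G$ is $d\times(d-K)$ with $4\le K\le d-2$, then with probability at least $1-Ce^{-K}$ its pseudoinverse satisfies $\|G^\dagger\|\le C\sqrt d/K$ and $\|G^\dagger\|_F\le C\sqrt{d/K}$.
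\end{itemize}
\end{lemma}

\section{Main Results}
We first introduce a family of smoothed equilibria $z_\sigma$ with rescaled gap of order $\sigma^3$. We then show that $\widetilde O(1/\sigma)$ queries suffice to compute $z_\sigma$. Finally, we show that $c/\sigma$ queries cannot improve on it by more than a constant factor. The proofs are in Appendix~\ref{app}.

\subsection{Linking Nash Equilibria to Smoothed Equilibria}
For $0<\sigma\le1$ let $\Phi_\sigma(z)=\frac12\sum_i(\sigma-z_i)_+^2$. A \emph{smoothed equilibrium} is a saddle point of $x^\top My+\Phi_\sigma(x)-\Phi_\sigma(y)$ on $\cZ$. One always exists. The optimality conditions say that, for some scalars $\alpha,\beta$,
\begin{equation}\label{eq:kkt}
My=\alpha\one+s,\qquad M^\top x=\beta\one-t,
\end{equation}
where $w=(s,t)$ satisfies $w_i=(\sigma-z_i)_+$ if $z_i>0$, and $w_i\ge\sigma$ if $z_i=0$. In terms of $u=z-w$, the latter conditions read
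\begin{equation}\label{eq:lift}
z=p(u),\qquad w=p(-u),\qquad p(u)_i=\max\{0,(u_i+\sigma)/2,u_i\}.
\end{equation}
Up to a constant for each player, $u$ is the Douglas--Rachford lift $z-F(z)$ used in~\cite{YGLK}.

We call $B=\{i:|u_i|<\sigma\}$ the \emph{band}. Outside the band $z_iw_i=0$. Each player has a coordinate with $z_i>1$, and hence with $w_i=0$. So $\alpha=\min_i(My)_i$ and $\beta=\max_j(M^\top x)_j$. Computing $x^\top My$ from both equations in~\eqref{eq:kkt} gives
\begin{equation}\label{eq:bandgap}
\sgap(z)=\beta-\alpha=\frac{\langle z,w\rangle}{N}=\frac1{4N}\sum_{i\in B}(\sigma^2-u_i^2).
\end{equation}
The band will have about $N\sigma$ elements, so the gap is of order $\sigma^3$. At the same time, the band makes the linear system that determines $z$ overdetermined by about $N\sigma$ equations. A Gaussian system of that shape has condition number about $1/\sigma$. These two facts produce the cubic rate.

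The difficulty is that this system is selected by $M$, so it is not Gaussian. To handle this, call $(u,\alpha)\in\R^N\times\R$ a \emph{candidate} if $p(u)\in\cZ$. A candidate determines $z$ and $w$ by~\eqref{eq:lift}, and $\beta=\alpha+\langle z,w\rangle/N$. Let $\Pp_{u,\alpha}$ be the Gaussian law of $M$ conditioned on the linear equations~\eqref{eq:kkt}. It is the law of
\begin{equation}\label{eq:cond}
\bar M+N^{-1/2}P_{x^\perp}GP_{y^\perp},
\end{equation}
where $G$ is standard Gaussian and $\bar M$ is the solution of~\eqref{eq:kkt} of least Frobenius norm. Let $n_+$ and $n_0$ count the rows with $u_i\ge\sigma$ and with $|u_i|<\sigma$. Define $m_+$ and $m_0$ likewise for the columns.

\begin{definition}
Given constants $c_2\le c_1\le1\le C_1$, put $\delta=c_2/(64C_1)$. A candidate is \emph{regular} if:
\begin{itemize}
\item[(R1)] $\|u\|\le C_0\sqrt N$ and $|\alpha|\le C_0$;
\item[(R2)] for each player and each interval $I$ of length $|I|\ge\delta\sigma$, the number of that player's coordinates $u_i$ in $I$ is at most $C_1N|I|$, and is at least $c_1N|I|$ if $I\subseteq[-4,4]$;
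\item[(R3)] $m_++m_0-n_+\ge c_2N\sigma$ and $n_++n_0-m_+\ge c_2N\sigma$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:cond}
There are $C_0,C_1,c_1,c_2$ for which the following holds for all $\sigma\in[1/N,1]$. Let $E_{u,\alpha}$ be a jointly measurable family of sets of matrices, with $\Pp_{u,\alpha}(E_{u,\alpha})\le\eta$ for every regular candidate. Then, with probability at least $1-N^C(e^{-cN\sigma}+\sqrt\eta)$, every smoothed equilibrium $(u,\alpha)$ of $M$ is regular and satisfies $M\notin E_{u,\alpha}$.
\end{theorem}

So, at a polynomial cost in probability, we may treat the smoothed equilibrium as fixed and the rest of the matrix as Gaussian. From now on we call $\sigma$ \emph{admissible} if $C_*\log N/N\le\sigma\le\sigma_0$, where $C_*$ is a large constant and $\sigma_0\le1/e$ a small one. We write $L=\log(1/\sigma)$.

\begin{theorem}\label{thm:error}
Let $\sigma$ be admissible. With probability at least $1-e^{-cN\sigma}$, every smoothed equilibrium $z_\sigma$ has $\sgap(z_\sigma)\asymp\sigma^3$ and satisfies
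\begin{equation}\label{eq:error}
\|z'-z_\sigma\|\le C\sqrt{NL}\,\big(\sigma+\sgap(z')/\sigma^2\big)\qquad\text{for all }z'\in\cZ .
\end{equation}
\end{theorem}

\begin{remark}
Applying~\eqref{eq:error} to $N\hat z$ and $N\hat z^*$ gives a cubic error bound: $\sqrt N\gap(\hat z)\le\sigma^3$ implies $\sqrt N\|\hat z-\hat z^*\|\le C\sigma\sqrt L$. With (R1) it also gives $\|\hat z^*\|\asymp N^{-1/2}$, so $\sqrt N\|\hat z-\hat z^*\|$ is the relative distance up to constants. For Gaussian games, this bound can replace the condition measure of~\cite{GPS} in the switching analysis of~\cite{YGLK}.
\end{remark}

\subsection{Algorithmic Framework}
Algorithm~\ref{alg} follows the smoothed equilibria as $\sigma$ is halved. Each step differs from ordinary extragradient only by the term $\nabla\Phi_\sigma(z)=-(\sigma\one-z)_+$. The parameter $\Lambda$ is a large constant depending on $\kappa$.

\begin{algorithm}[h]
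\caption{Band-smoothed extragradient}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: an admissible $\sigma_{\min}=2^{-k}\sigma_0$ with $k\ge0$ an integer
\State Set $z=(N\one/n,\,N\one/m)$.
\For{$\sigma=\sigma_0,\ \sigma_0/2,\ \dots,\ \sigma_{\min}$}
\State Set $z=\EG\big(z,\Phi_\sigma,\lceil\Lambda\sigma^{-1}\log(1/\sigma)\rceil\big)$.
\EndFor
\State Repeat line 4 with $\sigma=\sigma_{\min}$ another $\lceil2\log_2N\rceil$ times.
\State \textbf{return} $\hat z=z/N$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantee}
\begin{theorem}\label{thm:upper}
With $\sigma=\sigma_{\min}$, Algorithm~\ref{alg} makes $O(\sigma^{-1}L\log N)$ queries. With probability at least $1-e^{-cN\sigma}$, its output satisfies
\[
\gap(\hat z)\le\frac{C\sigma^3}{\sqrt N},\qquad\|\hat z-\hat z^*\|\le\frac{C\sigma\sqrt L}{\sqrt N}.
\]
\end{theorem}

\subsection{Matching Lower Bound}
The lower bound rests on a fact about linear systems: few products cannot steer the image of a square Gaussian matrix into a narrow cone.

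\begin{lemma}\label{lem:coker}
Let $G$ be a $d\times d$ standard Gaussian matrix. Let $q,K\ge1$ be integers with $qK\le d/128$, and let $\cK\subseteq\R^d$ be a closed cone of width at most $\sqrt K/4$. Suppose an algorithm computes a vector $\xi$ from fewer than $q$ adaptive products with $G$ or $G^\top$. Then $\Pp(G\xi\in\cK\setminus\{0\})\le2e^{-K/128}$.
\end{lemma}

We show that improving on $z_\sigma$ requires hitting a cone of squared width $O(N\sigma)$. This gives the following.

\begin{theorem}\label{thm:lower}
Let $1\le Q\le cN/\log N$. For every $Q$-query algorithm, with probability at least $1-e^{-cN/Q}$ the output satisfies
\[
\gap(\hat z)\ge\frac{c}{\sqrt N\,Q^3},\qquad\|\hat z-\hat z^*\|\ge\frac{c}{\sqrt N\,Q\sqrt{\log(2Q)}} .
\]
\end{theorem}

Since $\min(n,m)$ queries reveal $A$, the two theorems together cover all small accuracies.

\begin{corollary}
For $0\le\epsilon\le c/\sqrt N$, let $Q(\epsilon)$ be the least number of queries with which some algorithm reaches gap at most $\epsilon$ with probability at least $1/2$. Then
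\[
c\min\Big\{(\epsilon\sqrt N)^{-1/3},\ \frac N{\log N}\Big\}\le Q(\epsilon)\le C\min\Big\{(\epsilon\sqrt N)^{-1/3}\log^2N,\ N\Big\}.
\]
\end{corollary}

\begin{remark}
With classical dense linear algebra, a query costs order $N^2$ operations and factoring a Newton system costs order $N^3$. The crossover is therefore at $\epsilon=N^{-7/2}$, up to logarithms. For polynomially larger $\epsilon$, Algorithm~\ref{alg} is asymptotically cheaper than a single factorization. For smaller $\epsilon$, every FOM costs at least as much as a factorization, up to a factor $\log N$.
\end{remark}

\begin{remark}
The proofs use Gaussian entries and a bounded aspect ratio, so they do not cover the uniform ensemble also tested in~\cite{YGLK}. They do not determine the rate of PRM$^+$ itself. We have not optimized the constants or tested Algorithm~\ref{alg} numerically.
\end{remark}

\appendix
\section{Proofs}\label{app}

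\subsection{Proof of Theorem~\ref{thm:cond}}
We change variables so that the solution becomes an integration variable, as in~\cite{ST,AS}. We then bound the resulting Kac--Rice integrand by Gaussian densities, in variables modeled on Gordon's comparison process~\cite{Gor85}.

\paragraph{Step 1: norm bounds.} Apply Lemma~\ref{lem:gauss}(i) with $V=[0,1]^m$, whose width is $m/\sqrt{2\pi}$, and with $U$ the set of unit vectors of $\ell_1$ norm at most $c_0\sqrt N$. If $c_0$ is small, part (iii) shows that with probability $1-e^{-cN}$ we have $\max_j(A^\top\xi)_j\ge1/4$ on $U$. The same holds for $-A$ in place of $A^\top$. Hence every smoothed equilibrium satisfies
\[
\|x\|\le\sqrt N\max\{1/c_0,\,4\beta\},\qquad\|y\|\le\sqrt N\max\{1/c_0,\,-4\alpha\}.
\]
Assume also $\|M\|\le2$. If $\alpha>0$, then $\|y\|\le\sqrt N/c_0$ and $\alpha\le\|My\|/\sqrt n\le C$. So $\alpha\le C$ in all cases, and symmetrically $\beta\ge-C$. Since $0\le\beta-\alpha\le1/4$ by~\eqref{eq:bandgap}, both $\alpha$ and $\beta$ are bounded, and (R1) follows.

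From now on we consider only candidates satisfying (R1). Put $a=\alpha\one+s$, $b=\beta\one-t$, $v=x^\top a=y^\top b$, $\nu_x=\|x\|/\sqrt N$, $\nu_y=\|y\|/\sqrt N$ and $\hat v=\sqrt Nv/(\|x\|\|y\|)$. Then $1\le\nu_x,\nu_y\le C$, $|\hat v|\le C\sqrt N$, and
\begin{equation}\label{eq:barM}
\bar M=\frac{ay^\top}{\|y\|^2}+\frac{xb^\top}{\|x\|^2}-\frac{v\,xy^\top}{\|x\|^2\|y\|^2},\qquad N\|\bar M\|_F^2=\frac{\|a\|^2}{\nu_y^2}+\frac{\|b\|^2}{\nu_x^2}-\hat v^2 .
\end{equation}
In particular $\bar M$ has rank at most two and norm at most $C$. The coordinates with $x_i>1$ carry mass at least $N-n=m$, so $n_+\ge m^2/\|x\|^2\ge cN$.

\paragraph{Step 2: change of variables.} Let $\mathcal E$ be the span of $(\one,0)$ and $(0,\one)$, and let $P$ subtract the mean from each player's block. Every $\bar u\in\mathcal E^\perp$ has exactly one translate $u\in\bar u+\mathcal E$ with $p(u)\in\cZ$. The map $\bar u\mapsto z$ is continuous and piecewise affine. Its derivative is $W=\mathrm{diag}(W_x,W_y)$, where
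\[
W_x=\mathrm{diag}(\omega)-\omega\omega^\top/\|\omega\|_1,\qquad\omega_i=p'(u_i)\in\{0,\tfrac12,1\},
\]
and $W_y$ is analogous. By interlacing, $W_x$ has $n_++n_0-1$ nonzero eigenvalues. They lie in $[\frac12,1]$, and at least $n_+-1$ of them equal $1$.

Decompose $M$ into independent Gaussian parts as
\[
M=M_0+(q\one^\top+\one q'^\top)/N+q_0\one\one^\top,
\]
where $M_0$ has zero row and column sums and $q,q'\perp\one$. Given $M_0$, the vector $u$ belongs to a smoothed equilibrium exactly when $(q,-q')=Pw-(M_0y,-M_0^\top x)$. Since $Pw=Pz-\bar u$, the right side is a piecewise affine function of $\bar u$. Its absolute Jacobian determinant is $\mathcal J=|\det(I-W+FW)|$; here we use that $I-W+FW$ is the identity on $\mathcal E$.

Apply the area formula to this function and average over $M_0$ and $q_0$. For any family $E'_{u,\alpha}$, the probability that some smoothed equilibrium satisfying (R1) has $M\in E'_{u,\alpha}$ is then at most
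\begin{equation}\label{eq:KR}
N\iint f\cdot\E_{u,\alpha}\big[\mathcal J\,1_{E'_{u,\alpha}}\big]\,d\bar u\,d\alpha\le N\iint f\cdot(\E_{u,\alpha}\mathcal J^2)^{1/2}\,\Pp_{u,\alpha}(E'_{u,\alpha})^{1/2}\,d\bar u\,d\alpha .
\end{equation}
Here $f$ is the density of $(PMy,PM^\top x,x^\top My)$, for fixed $(x,y)$, at the point $(Pa,Pb,v)$. The factor $N$ is $dv/d\alpha$.

To compute $f$, restrict this linear function of $M$ to the span of the matrices $\xi y^\top$ with $\xi\perp x$, $x\xi'^\top$ with $\xi'\perp y$, and $xy^\top$. The restriction is block triangular, and $P:x^\perp\to\one^\perp$ has absolute determinant $N/(\sqrt n\|x\|)$. So the restriction has absolute determinant $\|y\|^{n-1}\|x\|^{m-1}N^2/\sqrt{nm}$, and
\begin{equation}\label{eq:f}
f\le N^C(2\pi)^{-(N-2)/2}\,\nu_y^{-(n-1)}\nu_x^{-(m-1)}\exp(-N\|\bar M\|_F^2/2).
\end{equation}

\paragraph{Step 3: the Jacobian.} Work in orthonormal eigenbases of $W_x$ and $W_y$. Let $\cR_x,\cR_y$ be random sets that contain each eigenvector independently, with probability equal to its eigenvalue. Multilinearity in the columns gives
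\[
\mathcal J=\E_\cR\big[1_{|\cR_x|=|\cR_y|}\det(M_{\cR_x\cR_y})^2\big].
\]
Consider a $k\times k$ minor of $\sqrt NM$ under~\eqref{eq:cond}. Adding the independent centered matrices $(I-P_{x^\perp})G$ and $P_{x^\perp}G(I-P_{y^\perp})$ turns $\sqrt NM$ into $G+\sqrt N\bar M$. A minor is affine in each of these two matrices, so by Jensen's inequality its $L^4$ norm can only increase.

Now rotate the $k\times k$ block so that the part coming from $\bar M$ is diagonal, and expand along its at most two nonzero entries. A $j\times j$ standard Gaussian determinant has fourth moment $j!(j+2)!/2$. So the minor has $L^4$ norm at most $N^C\sqrt{k!}$, and Minkowski's inequality yields
\begin{equation}\label{eq:J}
(\E_{u,\alpha}\mathcal J^2)^{1/2}\le N^C\sum_k\frac{k!}{N^k}\Pr(|\cR_x|=k)\Pr(|\cR_y|=k).
\end{equation}
Only values $k\ge n_+-1\ge cN$ contribute.

\paragraph{Step 4: Gaussian variables.} For such $k$, choose $\mu_1,\mu_2>0$ with $\mu_1\mu_2=k$ and $\mu_1-\mu_2=\hat v$. Define
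\[
\tau_1=\frac{\mu_1\nu_y}{\|x\|},\quad\tau_2=\frac{\mu_2\nu_x}{\|y\|},\qquad g_1=\frac{a-\tau_1x}{\nu_y},\quad g_2=\frac{-b-\tau_2y}{\nu_x}.
\]
Then $\mu_1,\mu_2\asymp\sqrt N$, so $\tau_1,\tau_2\asymp1$, and $\tau_1\tau_2=k/N$. Expanding the squares and using~\eqref{eq:barM},
\[
\|g_1\|^2+\|g_2\|^2=N\|\bar M\|_F^2+\hat v^2-2\hat v(\mu_1-\mu_2)+\mu_1^2+\mu_2^2=N\|\bar M\|_F^2+2k .
\]
Stirling's formula gives $k!/N^k\le C\sqrt Ne^{-k}\tau_1^k\tau_2^k$. Moreover,
\[
\tau_1^k\Pr(|\cR_x|=k)=\det(I-W_x+\tau_1W_x)\,{\Pr}_{\tau_1}(|\cR_x|=k),
\]
where ${\Pr}_\tau$ replaces each inclusion probability $\lambda$ by $\tau\lambda/(1-\lambda+\tau\lambda)$. The same holds for $\cR_y$.

For a \emph{fixed} parameter $\vartheta=(\tau_1,\tau_2,\nu_x,\nu_y)$, define a map of $\mathcal E^\perp$ into itself by
\[
\Psi_\vartheta(\bar u)=\big(P(s-\tau_1x)/\nu_y,\ P(t-\tau_2y)/\nu_x\big).
\]
Its derivative has the negative definite blocks $-(I-W_x+\tau_1W_x)/\nu_y$ and $-(I-W_y+\tau_2W_y)/\nu_x$, so it is injective. At the value of $\vartheta$ determined by $(u,\alpha,k)$, it equals $(Pg_1,Pg_2)$. Let $\varphi$ be the standard Gaussian density on $\mathcal E^\perp$. The identities above show that the product of~\eqref{eq:f} and the $k$th term of~\eqref{eq:J} is at most
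\begin{equation}\label{eq:dom}
N^C\,\varphi(\Psi_\vartheta(\bar u))\,|\det\Psi_\vartheta'(\bar u)|\cdot{\Pr}_{\tau_1}(|\cR_x|=k)\,{\Pr}_{\tau_2}(|\cR_y|=k).
\end{equation}
The parameter $\vartheta$ stays in a fixed compact subset of $(0,\infty)^4$. By (R1), the logarithm of $\varphi(\Psi_\vartheta)|\det\Psi'_\vartheta|$ is $CN$-Lipschitz in $\vartheta$. We may therefore round $\vartheta$ in this factor to a grid of mesh $1/N$, at constant cost, and then sum over the $O(N^4)$ grid points. For each grid point, the integral of the factor over a set of $\bar u$ is the Gaussian measure of the image of that set. In particular it is at most $1$.

\paragraph{Step 5: conclusion.} In~\eqref{eq:KR}, take $E'_{u,\alpha}=E_{u,\alpha}$ for regular candidates and the whole space otherwise. By Step 4, the regular candidates contribute at most $N^C\sqrt\eta$.

Next consider candidates that violate (R2). For each player, the coordinates of $\Psi_\vartheta(\bar u)$ have the form $\psi(u_i)$, where $\psi$ is continuous with slopes in $[-C,-c]$. By (R1), $|\psi(0)|\le C$. A standard Gaussian vector on $\one^\perp$ is an independent normal sample minus its mean.

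Divide $[-N,N]$ into cells of length $\ell=c\delta\sigma$. By Chernoff's bound, outside an event of probability $N^Ce^{-cN\ell}$ the following hold. The sample lies in $[-N,N]$ and has mean in $[-1,1]$; every cell contains at most $CN\ell$ points; and every cell in a given bounded range contains at least $cN\ell$ points. Pulled back by $\psi$, these counts imply (R2), with constants $c_1,C_1$ that do not depend on $\delta$. So the violating candidates are mapped into a set of Gaussian measure at most $N^Ce^{-c\delta N\sigma}$.

Finally, suppose (R2) holds but $m_++m_0-n_+<c_2N\sigma$. The last factor of~\eqref{eq:dom} vanishes unless $k<n_+-1+c_2N\sigma$. Under ${\Pr}_{\tau_1}$, the variable $|\cR_x|$ dominates $n_+-1+\mathrm{Bin}(n_0,\tau_1/(1+\tau_1))$, and $n_0\ge2c_1N\sigma$. Choose $c_2$ at most $c_1\tau_i/(1+\tau_i)$ for all possible values of $\tau_1,\tau_2$. Then Chernoff's bound makes the product of the two probabilities in~\eqref{eq:dom} at most $e^{-cN\sigma}$. The other half of (R3) is symmetric. This fixes $c_2$, hence $\delta$, and completes the proof. \qed

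\subsection{The Active System and the Proof of Theorem~\ref{thm:error}}
Fix an admissible $\sigma$ and a regular candidate. We treat the row player; the column player is handled by replacing $M$ with $-M^\top$. Put
\[
S=\{i:x_i>(1-\delta)\sigma\},\quad T=\{j:y_j\ge\delta\sigma\},\quad\cX=\R^S\cap x^\perp,\quad\cY=\R^T\cap\{\one,y\}^\perp .
\]
By (R2), $|S|$ is within $2C_1\delta N\sigma$ of $n_+$, and $|T|$ is within the same distance of $m_++m_0$. Together with both parts of (R3), this gives
\[
d:=\dim\cY\asymp N,\qquad d-\dim\cX\asymp N\sigma .
\]
Define $\Gamma:\cX\to\cY$ and $H:\R^{S^c}\times\R^T\to\cY$ by
\[
\Gamma\xi=P_\cY M^\top\xi,\qquad Hr=P_\cY(M^\top r_1+r_2)\quad\text{for }r=(r_1,r_2).
\]
By~\eqref{eq:cond}, under $\Pp_{u,\alpha}$ the matrix $\sqrt N\Gamma$ is standard Gaussian and independent of $M^\circ=M-P_\cX MP_\cY$. The map $H$ is a function of $M^\circ$.

\begin{lemma}\label{lem:core}
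With $\Pp_{u,\alpha}$-probability at least $1-Ce^{-cN\sigma}$:
\begin{itemize}
\item[(i)] $\|H\|\le C$, and $\|r\|\le C(\|Hr\|+\|r\|_1/\sqrt N)$ for all $r$;
\item[(ii)] whenever $\Gamma\xi=-Hr$, we have $\|\xi\|+\|r\|\le C\sqrt L\,\|r\|_1/(\sigma\sqrt N)$.
\end{itemize}
\end{lemma}

We will twice use the following consequence of (i). Let $\cC$ be a closed cone on which $\|r\|_1\le c\sqrt N\|r\|$, for a small enough $c$. Then $H\cC$ is closed, and
\begin{equation}\label{eq:image}
\|Hr\|\ge c\|r\|\ \text{ on }\cC,\qquad\wid(H\cC)\le C\,\wid(\cC).
\end{equation}
The width bound follows from the first inequality, $\|H\|\le C$ and the Sudakov--Fernique inequality.

\begin{proof}
(i) Assume $\|G\|\le2\sqrt N$ in~\eqref{eq:cond}, so that $\|H\|\le C$. Since $x_i\le1$ on $S^c$, we have $|x^\top r_1|\le\|r_1\|_1$. By~\eqref{eq:cond} and~\eqref{eq:barM},
\[
\|P_\cY M^\top r_1-N^{-1/2}P_\cY G^\top r_1\|\le C\|r_1\|_1/\sqrt N .
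\]
The set $V=\cY\cap[-1,1]^T$ has width at least $cN$. To see this, take $\lfloor|T|/3\rfloor$ disjoint triples in $T$, and on each triple a unit vector orthogonal to $\one$ and $y$. All signed sums of these vectors lie in $V$.

By Lemma~\ref{lem:gauss}(i) and (iii), with probability $1-e^{-cN}$ every $r_1$ with $\|r_1\|_1\le c\sqrt N\|r_1\|$ admits $\omega\in V$ with $\omega^\top G^\top r_1\ge cN\|r_1\|$. Pairing $Hr$ with $\omega$ gives
\[
c\sqrt N\|r_1\|\le\sqrt N\|Hr\|+C\|r\|_1 .
\]
For all other $r_1$ this inequality is trivial.

It remains to bound $r_2$. Write $r_2=P_\cY r_2+o$ with $o=\lambda_1\one_T+\lambda_2y_T$, and note that $\|P_\cY r_2\|\le\|Hr\|+C\|r_1\|$. By (R2), at least $cN$ of the $y_j$ lie in each of $[1,2]$ and $[3,4]$. Hence $\|o\|_1\ge cN(|\lambda_1|+|\lambda_2|)\ge c\sqrt N\|o\|$. Since also $\|o\|_1\le\|r_2\|_1+\sqrt N\|P_\cY r_2\|$, part (i) follows.

(ii) Condition on an $H$ satisfying (i). Let $k=\lfloor c'N\sigma/L\rfloor$. By taking $c'$ small, we make $k\log(eN/k)$ as small a multiple of $N\sigma$ as needed. We have $k\ge1$ if $C_*$ is large. The range of $\Gamma$ is a uniformly random subspace of $\cY$ with codimension of order $N\sigma$. By~\eqref{eq:image} and Lemma~\ref{lem:gauss}(ii) and (iii), with probability $1-2e^{-cN\sigma}$,
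\begin{equation}\label{eq:spread}
Hr\in\mathrm{range}(\Gamma)\quad\Longrightarrow\quad\|r\|\le\|r\|_1/\sqrt k .
\end{equation}

By Lemma~\ref{lem:gauss}(iv), we may assume $\|\Gamma^\dagger\|\le C/\sigma$ and $\|\Gamma^\dagger\|_F\le C\sqrt{N/\sigma}$. Given its singular values, $\Gamma$ is rotationally invariant. Concentration on the sphere therefore gives, for each fixed unit vector $\omega\in\cY$,
\[
\|\Gamma^\dagger\omega\|\le\|\Gamma^\dagger\|_F/\sqrt d+C\|\Gamma^\dagger\|\sqrt{N\sigma/d}\le C/\sqrt\sigma
\]
with probability at least $1-e^{-2N\sigma}$. Take a $\frac12$-net of the unit sphere in each $k$-dimensional coordinate subspace. These nets have at most $(5eN/k)^k\le e^{N\sigma}$ points in total. A union bound gives $\|\Gamma^\dagger Hr\|\le C\|r\|/\sqrt\sigma$ for all $r$ with at most $k$ nonzero entries.

Sorting its entries by size writes any $r$ as a sum of such vectors, with norms adding up to at most $\|r\|+\|r\|_1/\sqrt k$. If $\Gamma\xi=-Hr$, then~\eqref{eq:spread} yields $\|\xi\|=\|\Gamma^\dagger Hr\|\le C\|r\|_1/\sqrt{\sigma k}$. Together with~\eqref{eq:spread}, this is (ii).
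\end{proof}

For $\zeta\in\R^n$ with $\one^\top\zeta=0$ and for $\lambda\in\R$, define the \emph{residual}
\begin{equation}\label{eq:res}
r=\big(\zeta_{S^c},\ (\lambda\one-M^\top\zeta)_T\big).
\end{equation}
Also put $r^0=(x_{S^c},t_T)$, $\rho=x_S^\top\zeta_S/\|x_S\|^2$, $\xi=\zeta_S-\rho x_S\in\cX$ and $r'=r-\rho r^0$. The vector $r^0$ is supported on the band, and $\|r^0\|_1\le CN\sigma^2$.

\begin{lemma}\label{lem:sharp}
If~\eqref{eq:kkt} and the conclusions of Lemma~\ref{lem:core} hold, then
\[
\Gamma\xi=-Hr',\qquad\|r-r'\|_1\le\tfrac18\|r'\|_1,\qquad\|\zeta\|\le\frac{C\sqrt L}{\sigma\sqrt N}\|r\|_1 .
\]
\end{lemma}
\begin{proof}
We have $Hr=-P_\cY M^\top\zeta_S$, and $Hr^0=-P_\cY M^\top x_S$ by~\eqref{eq:kkt}. This proves the identity. Since $\zeta-\rho x=\xi+r'_1$, Lemma~\ref{lem:core}(ii) gives
\[
\sqrt N|\rho|=\frac{|\one^\top(\zeta-\rho x)|}{\sqrt N}\le\|\zeta-\rho x\|\le\frac{C\sqrt L}{\sigma\sqrt N}\|r'\|_1 .
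\]
Thus $\|r-r'\|_1\le C\sigma\sqrt L\|r'\|_1$, which is at most $\|r'\|_1/8$ if $\sigma_0$ is small. The last claim follows from $\|r'\|_1\le\frac87\|r\|_1$ and $\|x\|\le C\sqrt N$.
\end{proof}

Let $\mathcal G_\sigma$ be the event that $\|M\|\le2$, and that every smoothed equilibrium is regular and satisfies the conclusions of Lemma~\ref{lem:core} for both players. By Theorem~\ref{thm:cond}, $\Pp(\mathcal G_\sigma)\ge1-e^{-cN\sigma}$. The factor $N^C$ is absorbed by taking $C_*$ large.

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Work on $\mathcal G_\sigma$ and write $z_\sigma=(x,y)$. The gap estimate follows from~\eqref{eq:bandgap} and (R2). For $z'=(x',y')$, put $\beta'=\max_j(M^\top x')_j$ and $t'=\beta'\one-M^\top x'\ge0$. Since $\min_i(My')_i\le\beta$, we have $\beta'-\alpha\le\sgap(z')+C\sigma^3$. Computing $x'^\top My$ in two ways gives
\[
N(\beta'-\alpha)=s^\top x'+y^\top t'\ge\delta\sigma\big(\|x'_{S^c}\|_1+\|t'_T\|_1\big).
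\]
The residual of $\zeta=x'-x$ with $\lambda=\beta'-\beta$ is $(x'_{S^c},t'_T)-r^0$. Its $\ell_1$ norm is therefore at most $CN(\sigma^2+\sgap(z')/\sigma)$. Lemma~\ref{lem:sharp} now bounds $\|x'-x\|$, and $\|y'-y\|$ is bounded in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{lemma}\label{lem:contract}
Assume $\mathcal G_\sigma$, let $z$ be a smoothed equilibrium, and let $\Lambda\ge C$. If $z_0\in\cZ$ satisfies $\|z_0-z\|\le\delta\sigma\sqrt{\Lambda NL}$, then $\bar z=\EG(z_0,\Phi_\sigma,\lceil\Lambda L/\sigma\rceil)$ satisfies $\|\bar z-z\|\le\|z_0-z\|/4$.
\end{lemma}
\begin{proof}
For $h$ with $z+h\in\cZ$, define
\[
\mathcal B(h)=\Phi_\sigma(z+h)-\Phi_\sigma(z)+\langle w,h\rangle=\sum_i\mathcal B_i(h_i).
\]
Each $\mathcal B_i$ is nonnegative by the optimality conditions. Put $\zeta=\bar z-z=(\zeta_x,\zeta_y)$. Since $F$ is skew-symmetric and $F(z)-w$ is constant on each block,
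\begin{equation}\label{eq:breg}
\langle F(z+h),\bar z\rangle+\Phi_\sigma(\bar z)-\Phi_\sigma(z+h)=\mathcal B(\zeta)-\mathcal B(h)+h_y^\top M^\top\zeta_x-h_x^\top M\zeta_y .
\end{equation}

Fix $\theta\in(0,\delta\sigma]$. We have $\mathcal B_i'(\zeta_i)=w_i-(\sigma-z_i-\zeta_i)_+$. If $z_i\le(1-\delta)\sigma$, integration gives $\mathcal B_i(\zeta_i)\ge\theta|\zeta_i|-\theta^2/2$. If moreover $u_i\le-2\sigma$, the term $\theta^2/2$ can be omitted. By (R2), it is needed for at most $CN\sigma$ coordinates.

By linear programming duality, there is a vector $h_y$ supported on $T$, with zero sum and $\|h_y\|_\infty\le\theta$, such that
\[
h_y^\top M^\top\zeta_x=\theta\min_\lambda\|(\lambda\one-M^\top\zeta_x)_T\|_1 .
\]
Choose $h_x$ symmetrically. Then $z+h\in\cZ$ and $\mathcal B_i(h_i)\le\theta^2/2$. Also $\mathcal B_i(h_i)=0$ unless $|u_i|\le2\sigma$, so $\mathcal B(h)\le CN\sigma\theta^2$.

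Hence the right side of~\eqref{eq:breg} is at least $\theta$ times the sum of the $\ell_1$ norms of the two players' residuals, minus $CN\sigma\theta^2$. Lemmas~\ref{lem:sharp} and~\ref{lem:eg} give
\[
c\,\theta\sigma\sqrt{N/L}\,\|\zeta\|-CN\sigma\theta^2\le\frac{3\sigma}{\Lambda L}\big(\|z_0-z\|^2+N\theta^2\big).
\]
Take $\theta=\|z_0-z\|/\sqrt{\Lambda NL}$, or let $\theta\to0$ if $z_0=z$. We obtain $\|\zeta\|\le C\|z_0-z\|/\sqrt\Lambda$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The loop costs $O(\sigma_{\min}^{-1}\log(1/\sigma_{\min}))$ queries, as does each repetition in line 6. With the stated probability, $\mathcal G_\sigma$ holds for every $\sigma$ used. Fix a smoothed equilibrium $z_\sigma$ for each of them. By~\eqref{eq:error}, $\|z_{2\sigma}-z_\sigma\|\le C_2\sigma\sqrt{NL}$ for some constant $C_2$.

Choose $C_3\ge2C_2$ so large that the initial point satisfies
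\[
\|z-z_\sigma\|\le C_3\sigma\sqrt{NL}
\]
for $\sigma=\sigma_0$. This is possible by (R1). Take $\Lambda\ge\max\{C,(C_3/\delta)^2\}$. If the displayed bound holds at the start of stage $2\sigma$, then by Lemma~\ref{lem:contract} the error at the start of stage $\sigma$ is at most $(C_3/2+C_2)\sigma\sqrt{NL}$. So the bound holds at every stage.

Now let $\sigma=\sigma_{\min}$. After line 6 we have $\|z-z_\sigma\|\le C\sqrt N\cdot N^{-4}\le\sigma^3$. The function $\sgap$ is $4$-Lipschitz, so $\sgap(z)\le C\sigma^3$. The distance bound follows from~\eqref{eq:error} with $z'=N\hat z^*$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:coker} and Theorem~\ref{thm:lower}}
By conditioning on the seed, we may assume that algorithms are deterministic.

\begin{proof}[Proof of Lemma~\ref{lem:coker}]
Let $\mathbb G_{d,K}$ be the law of $P_{\Xi^\perp}G$, where $\Xi$ is an independent uniformly random subspace of dimension $K$. The true law is $\mathbb G_{d,0}$. These laws are invariant under left and right multiplication by orthogonal matrices. Since the matrices are square, the laws are also invariant under transposition.

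Let $X\sim\mathbb G_{d,K}$ and let $a$ be a fixed unit vector. Write $Xa=\chi b$ with $\chi>0$ and $\|b\|=1$. Then $\chi$ has the chi distribution with $d-K$ degrees of freedom. It is independent of $(b,\Xi)$, the vector $b$ is uniform, and $\Xi$ is uniform in $b^\perp$ given $b$. The restriction of $G$ to $a^\perp$ is independent of all of these. Hence, given $(\chi,b)$, the vector $P_{a^\perp}X^\top b$ is standard Gaussian, and the remaining block from $a^\perp$ to $b^\perp$ is independent of it with law $\mathbb G_{d-1,K}$.

We strengthen the oracle so that, asked for $Xa$, it also reveals $X^\top b$. Products with $X^\top$ are treated symmetrically. After $j$ steps, all of $X$ is known except for a square block with conditional law $\mathbb G_{d-j,K}$. The next product therefore reduces to a product of this block, or its transpose, with a unit vector. We use exactly $q$ steps, the last of which reveals $X\xi$. The event $X\xi\in\cK\setminus\{0\}$ is then determined by the transcript.

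Under $\mathbb G_{d,0}$ and $\mathbb G_{d,K}$, the transcripts differ only in the laws of the independent lengths $\chi_0,\dots,\chi_{q-1}$. Writing $\E_K$ for expectation under $\mathbb G_{d,K}$, the likelihood ratio is $\mathcal L=\prod_j\chi_j^K/\E_K\chi_j^K$. Put $d_j=d-j-K\ge d/2$. Euler's Gamma function satisfies $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, so
\[
\E_K\mathcal L^2=\prod_{j<q}\frac{\Gamma(d_j/2+K)\,\Gamma(d_j/2)}{\Gamma(d_j/2+K/2)^2}\le\prod_{j<q}e^{K^2/d_j}\le e^{K/64}.
\]
Under $\mathbb G_{d,K}$ we have $X\xi\in\Xi^\perp$. So the event has probability at most $2e^{-K/32}$, by Lemma~\ref{lem:gauss}(ii). By Cauchy--Schwarz, its probability under $\mathbb G_{d,0}$ is at most $\sqrt2\,e^{K/128-K/64}$.
\end{proof}

The next lemma shows that the output can be exploited by a strategy close to the smoothed equilibrium. Both parts of Theorem~\ref{thm:lower} follow from it.

\begin{lemma}\label{lem:local}
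Let $\sigma$ be admissible and $1\le Q\le c_3/\sigma$, for a small constant $c_3$. Let $\tilde z\in\cZ$ be $N$ times the output of a $Q$-query algorithm. With probability at least $1-e^{-cN\sigma}$, for every smoothed equilibrium $z$ there is $z'\in\cZ$ with
\[
\|z'-z\|_\infty\le2\sigma\sqrt L,\qquad\langle F(z'),\tilde z\rangle\ge c_1N\sigma^3/16 .
\]
\end{lemma}
\begin{proof}
\emph{An unreachable cone.} Fix a regular candidate. We index residual vectors by the actions in $S^c$ and $T$, and let $B$ now denote the band actions among them. For $i\notin B$, put $\pi_i=\min\{|u_i|,\sigma\sqrt{2L}\}$, so that $\pi_i\ge\sigma$. Define the symmetric closed cone
\[
\cC=\Big\{r:\ \sum_{i\notin B}\pi_i|r_i|\le9\sigma\|r_B\|_1\Big\}.
\]
On $\cC$ we have $\|r\|_1\le10\sqrt{|B|}\|r\|$, so~\eqref{eq:image} applies when $\sigma_0$ is small. For $r\in\cC$ with $\|r\|\le1$ and a standard Gaussian vector $\gamma$,
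\[
\langle\gamma,r\rangle\le\|\gamma_B\|+9\sqrt{|B|}+\Big(\sum_{i\notin B}(|\gamma_i|-\pi_i/\sigma)_+^2\Big)^{1/2}.
\]
The $i$th summand has expectation at most $e^{-\pi_i^2/2\sigma^2}\le e^{-u_i^2/2\sigma^2}+\sigma$. By (R2), these add up to at most $CN\sigma$. Hence $\wid(\cC)\le C\sqrt{N\sigma}$.

Let $\zeta=\tilde x-x$, and let $\xi\in\cX$ be as defined after~\eqref{eq:res}. Work under $\Pp_{u,\alpha}$, and condition on an $M^\circ$ for which Lemma~\ref{lem:core}(i) holds. Each query to $M$ can be answered by one product with $\Gamma$ and one with $\Gamma^\top$. So $\xi$ is computed from $2Q$ such products.

Append independent Gaussian columns to $\sqrt N\Gamma$ to make it $d\times d$. Apply Lemma~\ref{lem:coker} with $\cK=H\cC$, $K=\lceil CN\sigma\rceil$ and $q=2Q+1$. Its hypothesis $qK\le d/128$ holds if $c_3$ is small. We get
\[
\Pp_{u,\alpha}\big(\Gamma\xi\in H\cC\setminus\{0\}\big)\le Ce^{-cN\sigma}.
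\]
By Theorem~\ref{thm:cond}, with probability $1-e^{-cN\sigma}$ the event $\mathcal G_\sigma$ holds and $\Gamma\xi\notin H\cC\setminus\{0\}$, for every smoothed equilibrium and both players. The rest of the argument is deterministic.

\emph{The residual is not concentrated on the band.} We claim that for every $\lambda$, the residual~\eqref{eq:res} of $\zeta$ satisfies
\begin{equation}\label{eq:nsp}
\sum_{i\notin B}\pi_i|r_i|\ge4\sigma\|r_B\|_1 .
\end{equation}
Suppose not. The vectors $r$ and $r'$ agree off the band, so Lemma~\ref{lem:sharp} gives
\[
\sum_{i\notin B}\pi_i|r'_i|<4\sigma\|r'_B\|_1+\frac\sigma2\|r'\|_1 .
\]
Since $\pi_i\ge\sigma$, this implies $r'\in\cC\setminus\{0\}$. Then $\Gamma\xi=-Hr'\in H\cC\setminus\{0\}$ by~\eqref{eq:image}, a contradiction.

\emph{A profitable deviation.} Let $T_+=\{j:y_j\ge\sigma\}$ be the set of columns in $T$ outside the band. Choose $\lambda$ to minimize $\sum_{j\in T_+}\pi_j|r_j|$. By duality, there is a vector $h'$ supported on $T_+$, with zero sum and $|h'_j|\le\pi_j/2$, such that
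\[
h'^\top M^\top\zeta=\frac12\sum_{j\in T_+}\pi_j|r_j| .
\]
By (R2), we can pick $\lceil c_1N\sigma\rceil$ columns with $|u_j|\le\sigma/2$, and equally many columns in $T_+$. Let $h''$ equal $-\sigma/4$ on the first group, $\sigma/4$ on the second, and zero elsewhere. On the first group $y_j,t_j\ge\sigma/4$, while on $T_+$ we have $y_j\ge\pi_j$ and $t_j=0$. So $h=h'+h''$ satisfies
\[
y':=y+h\in N\Delta^m,\qquad\|h\|_\infty\le2\sigma\sqrt L,\qquad-t^\top h\ge c_1N\sigma^3/16 .
\]
By~\eqref{eq:kkt},
\[
\tilde x^\top My'-x^\top My=s^\top\zeta-t^\top h+h'^\top M^\top\zeta+h''^\top M^\top\zeta .
\]
The last term is at least $-\frac\sigma4\sum_{j\in T}|r_j|$. We bound $s^\top\zeta$ row by row. A row of $S^c$ outside the band has $x_i=0$, so it contributes at least $\pi_i|r_i|$. A row of $S^c$ in the band contributes at least $-\sigma|r_i|$. The rows of $S$ contribute in total at least
\[
-\sum_{i\in S}s_ix_i\ge-2C_1\delta^2N\sigma^3\ge-c_1N\sigma^3/32 .
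\]
Adding these bounds and using~\eqref{eq:nsp},
\[
\tilde x^\top My'-x^\top My\ge\frac{c_1N\sigma^3}{32}+\frac14\sum_{i\notin B}\pi_i|r_i|-\sigma\|r_B\|_1\ge\frac{c_1N\sigma^3}{32}.
\]
The same construction for the other player gives $x'$ with $x^\top My-x'^\top M\tilde y\ge c_1N\sigma^3/32$. The sum of the two left sides is $\langle F(z'),\tilde z\rangle$ for $z'=(x',y')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\sigma=\min\{\sigma_0,c_3/3\}/Q$, which is admissible for $Q\le cN/\log N$. The bound on the gap follows from Lemma~\ref{lem:local} and~\eqref{eq:sgap}.

For the distance, let $z^*=N\hat z^*$ and $D=\|N\hat z-z^*\|$. The point $\bar z=\EG(N\hat z,0,Q)$ is $N$ times the output of a $3Q$-query algorithm. By Lemma~\ref{lem:local} and Theorem~\ref{thm:error}, with the stated probability $\|M\|\le2$ and there is $z'\in\cZ$ such that
\[
\|z'-z^*\|\le R:=C\sigma\sqrt{NL},\qquad\langle F(z'),\bar z\rangle\ge cN\sigma^3 .
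\]
Since $z^*$ is an equilibrium, $\langle F(z^*),\bar z\rangle\ge0$. Lemma~\ref{lem:eg} with the comparison point $z^*+\theta(z'-z^*)$ therefore gives
\[
c\,\theta N\sigma^3\le\frac{3}{2Q}(D+\theta R)^2\qquad\text{for all }\theta\in(0,1].
\]
Small values of $\theta$ exclude $D=0$. If $D\le R$, the choice $\theta=D/R$ gives $D\ge cNQ\sigma^3/R\ge c\sigma\sqrt{N/L}$. If $D>R$, the same bound holds trivially. Dividing by $N$ and using $L\le C\log(2Q)$ completes the proof.
\end{proof}

\end{document}
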